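# On the Certified Approximation of the Global Maximum of a Semi-Lipschitz Function on a Precompact Quasi-Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every backward precompact quasi-metric space we construct a deterministic sequential method whose upper and lower bounds converge to the supremum of any semi-Lipschitz function with a known constant. Precompactness is necessary for this, and no separation axiom is used. If the space is also backward sequentially compact, the evaluation points approach the set of maximizers. We bound the number of evaluations, with an absolute constant, in terms of two-sided packing numbers of the near-optimal sets. When these numbers are finite and $O(\varepsilon^{-s})$, accuracy $\varepsilon$ is certified after $O(\varepsilon^{-s})$ evaluations if $s>0$, and after $O(\log(1/\varepsilon))$ evaluations if $s=0$. These orders are optimal already for metric spaces. The classical Piyavskii–Shubert rule can fail to converge under the same hypotheses.

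**Mathematics Subject Classification (2020).** Primary 68W25; Secondary 90C26, 54E35, 05C20.

**Keywords.** Quasi-metric spaces, semi-Lipschitz functions, global optimization, packing numbers, quasi-kernels.

## 1. Introduction

A sequential method for maximizing a function chooses each evaluation point from the values already observed. It is most useful when it also gives an upper bound for the maximum, since the error can then be certified. We ask on which quasi-metric spaces such bounds can be made to converge, and how many evaluations this takes.

We first fix the setting (see [6]). A *quasi-metric* on a nonempty set $Y$ is a function $d:Y\times Y\to[0,\infty)$ which satisfies the triangle inequality and for which $d(x,y)=d(y,x)=0$ exactly when $x=y$. Its conjugate is $\overline d(x,y)=d(y,x)$. The space is $T_1$ if $d(x,y)=0$ implies $x=y$.

An *$r$-net* of $Y$ is a finite set $N\subset Y$ such that each $y\in Y$ has some $z\in N$ with $d(y,z)\le r$. The space is *$\overline d$-precompact* (backward precompact) if it has an $r$-net for every $r>0$. It is *$\overline d$-sequentially compact* if every sequence has a subsequence $(x_n)$ with $d(x_n,v)\to0$ for some $v\in Y$. It is *$(d,\overline d)$-sequentially compact* if one can arrange in addition that $d(u,x_n)\to0$ for some $u\in Y$.

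Throughout, $q>0$ is known and $f:Y\to\mathbb R$ is *semi-Lipschitz with constant $q$*:
$$f(x)-f(y)\le q\,d(x,y),\qquad x,y\in Y.\tag{1.1}$$
Put $M_f=\sup f(Y)$ and $E_f=\{y:f(y)=M_f\}$. After evaluations at $y_1,\dots,y_n$, let
$$U_n(y)=\min_{i\le n}\{f(y_i)+q\,d(y,y_i)\},\qquad M_n=\sup U_n(Y),\qquad \overline M_n=\max_{i\le n}f(y_i).$$
The functions $U_n$ satisfy (1.1), majorize $f$ and decrease with $n$. In particular, $\overline M_n\le M_f\le M_n$.

The rule of Piyavskii [11] and Shubert [13] takes for $y_{n+1}$ a maximizer of $U_n$. Mustăţa [10, Theorem 3.1] proved that, if $Y$ is $T_1$ and $(d,\overline d)$-sequentially compact, this rule gives
$$M_n\to M_f\qquad\text{and}\qquad \inf\{d(y_n,y):y\in E_f\}\to0.\tag{1.2}$$
Under these hypotheses the two limits above satisfy $d(u,v)=0$, so they coincide. Thus $Y$ is compact for the metric $\max\{d,\overline d\}$.

For symmetric distances the number of evaluations is well understood. On compact subsets of finite-dimensional normed spaces, Bouttier, Cesari, Ducoffe and Gerchinovitz [3] bounded it, for the same rule, by a sum of packing numbers of layers of near-optimal points. Bachoc, Cesari and Gerchinovitz [1] proved a nearly matching lower bound when $q$ exceeds the best Lipschitz constant. Zhao [14] removed its logarithmic loss on the cube. Hierarchical methods [4], [9] allow more general dissimilarities, but require a tree of well-shaped cells with bounded branching. One-sided Lipschitz conditions in finite dimensions are treated, for noisy bandit problems, in [12].

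The packing argument does not carry over to quasi-metrics. The classical rule gives $q\,d(y_j,y_i)\ge M_{j-1}-f(y_i)$ for $i<j$, but no lower bound on $d(y_i,y_j)$. We shall nevertheless obtain bounds that count only sets separated in both directions.

**Definition 1.1.** A set is *$r$-separated* if $d(x,y)>r$ and $d(y,x)>r$ for any two distinct points $x,y$ of it. The *two-sided packing number* $w(A,r)$ is the supremum of the cardinalities of the finite $r$-separated subsets of $A$.

For a metric this is the usual packing number. Put $Y_0=Y$ and $Y_k=\{y:f(y)\ge M_f-2^{-k}\}$ for $k\ge1$. Define
$$w_k=w\Big(Y_k,\frac{2^{-k}}{32q}\Big),\qquad B_m=\min\Big\{\sum_{k=0}^m(m-k+1)w_k,\ \sum_{k=0}^m w_k\log_2(2w_k)\Big\},\tag{1.3}$$
where the value $+\infty$ is allowed.

We keep the bounds $M_n$ and $\overline M_n$ and change only the choice of the points. Theorem 3.1 gives the first conclusion in (1.2) on every $\overline d$-precompact space, and the second if the space is also $\overline d$-sequentially compact. Both assumptions follow from those of [10]. The theorem also gives $M_n-\overline M_n\le2^{-m}$ for $n\ge CB_m$, where $C$ is an absolute constant. It needs no doubling condition and no comparison between $d$ and $\overline d$.

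The remarks following the theorem show that precompactness is necessary, that the classical rule must be changed, and that covering numbers cannot replace the $w_k$. We count only evaluations of $f$. Computations with the known quasi-metric are free.

## 2. Results on finite spaces

In this section $(V,\rho)$ is a finite quasi-metric space, and $f(x)-f(y)\le\rho(x,y)$ on $V$. Separation and packing numbers refer to $\rho$.

For fixed $r>0$, write $z\to y$ if $\rho(y,z)\le r$; in particular, $z\to z$. The $r$-separated sets are the independent sets of this digraph, loops being disregarded. We use three classical results.

* (Chvátal–Lovász [5]) A finite digraph has an independent set from which every vertex can be reached by a directed path of length at most two.
* (Gallai–Milgram [8]) If the independent sets of a finite digraph have at most $a$ elements, then its vertices can be partitioned into at most $a$ directed paths.
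* (The minimax theorem) For a real skew-symmetric matrix $(s_{JI})$ there is a probability vector $p$ with $\sum_Jp_Js_{JI}\ge0$ for every $I$.

The first of these, applied to the digraph and to its reverse, gives the following lemma.

**Lemma 2.1.** *For $A\subset V$ and $r>0$ there are $r$-separated sets $Q,Q'\subset A$ such that every $y\in A$ has points $z\in Q$ and $z'\in Q'$ with $\rho(y,z)\le2r$ and $\rho(z',y)\le2r$.*

We call $Q$ an *$r$-quasi-kernel* of $A$. An evaluation at $z$ excludes nearby points from the search only if $f(z)$ turns out to be small. We therefore need a substitute for $Q$ that tolerates the loss of some of its points.

**Theorem 2.2.** *Let $\emptyset\ne A\subset V$, $r>0$ and $a=w(A,r)$. There are $r$-separated sets $J_1,\dots,J_7\subset A$, with union $Z$, having the following property. If $F\subset V$ and $|F\cap J_i|<a/56$ for all $i$, then the set*
$$A_F=\{y\in A:\rho(y,z)>2r\text{ for all }z\in Z\setminus F\}$$
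*satisfies $w(A_F,r)<3a/4$.*

Optimal strategies for games on tournaments were studied by Fisher and Ryan [7]. Sampling from such a distribution to dominate in two steps is an idea used by Bousquet, Lochet and Thomassé [2]. Here the game is played on large independent sets, and a path partition limits the effect of each lost point.

*Proof.* Let $\mathcal J$ be the family of $r$-separated subsets of $A$ with at least $3a/4$ points. For $I,J\in\mathcal J$ put
$$H(J,I)=\{x\in J:x\to y\text{ for some }y\in I\}.$$
The sets $J\setminus H(J,I)$ and $I\setminus H(I,J)$ are disjoint, and their union is $r$-separated. Hence
$$|H(J,I)|+|H(I,J)|\ge|I|+|J|-a\ge a/2.$$
Apply the minimax theorem to $s_{JI}=|H(J,I)|-|H(I,J)|$. It gives a distribution $p$ on $\mathcal J$ with
$$\mathbb E_{J\sim p}|H(J,I)|\ge a/4\qquad\text{for all }I\in\mathcal J.\tag{2.1}$$

Draw $J_0,\dots,J_7$ independently from $p$. Form a digraph on the pairs $(i,z)$ with $z\in J_i$, with an arc from $(i,z)$ to $(l,x)$ when $i\ne l$ and $z\to x$. In an independent set of this digraph, the second coordinates are distinct and $r$-separated. So the digraph can be partitioned into at most $a$ directed paths.

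Let $\delta_l$ be the least number of points to be removed from $J_l$ so that the remaining points $x$ can be assigned distinct pairs $(i,z)$ with $i\ne l$, $z\in J_i$ and $z\to x$. Assigning to each vertex its predecessor on its path shows that $\delta_0+\dots+\delta_7\le a$. By symmetry, $\mathbb E\delta_0\le a/8$. Fix $J_1,\dots,J_7$ so that the expectation of $\delta_0$ over $J_0$ alone is at most $a/8$.

Now let $F$ be as in the statement, and let $K$ be the set of points of $A$ receiving no arc from $Z\setminus F$. Fewer than $a/8$ pairs $(i,z)$ with $i\ge1$ have $z\in F$. Each point of $J_0\cap K$ is either removed or assigned one of these pairs. Therefore
$$\mathbb E|J_0\cap K|<a/8+a/8=a/4.$$
Given $I\in\mathcal J$, comparison with (2.1) yields a value of $J_0$ and a point $x\in H(J_0,I)\setminus K$. Then $z\to x\to y$ for some $z\in Z\setminus F$ and $y\in I$, so $y\notin A_F$. Thus $A_F$ contains no member of $\mathcal J$. □

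A *round* on $A$, with radius $r$ and threshold $t\in\mathbb R\cup\{+\infty\}$, consists of evaluating $f$ on the set $Z$ of Theorem 2.2. Put $F=\{z\in Z:f(z)>t\}$. If $|F\cap J_i|\ge a/56$ for some $i$, we call the round *blocked*, and we *mark* the points of one such set $F\cap J_i$.

**Lemma 2.3.** *Suppose rounds with the same $r$ and $t$ are made on nonempty sets $A_1\supset A_2\supset\cdots$. Suppose that $\rho(y,z)>2r$ whenever $y\in A_{i+1}$, $z$ was evaluated in round $i$, and $f(z)\le t$. If $\mu$ marks are made in all, then the number of evaluations is at most*
$$28\,w(A_1,r)+392\,\mu.$$

*Proof.* A round on a set with packing number $a$ costs at most $7a$. If it is blocked, this is at most $7\cdot56=392$ times the number of its marks. If it is not, Theorem 2.2 shows that the next packing number is below $3a/4$. So the unblocked rounds cost at most $7w(A_1,r)\sum_{i\ge0}(3/4)^i$. □

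Put
$$r_k=2^{-k}/16,\qquad M=\max f(V),\qquad V_0=V,\qquad V_k=\{y\in V:f(y)\ge M-14r_k\}\quad(k\ge1),$$
and let $v_k=w(V_k,r_k)$. A nonempty set $P\subset V$ is an *$m$-certificate* if
$$\min_{z\in P}\{f(z)+\rho(y,z)\}\le\max f(P)+2r_m\qquad\text{for all }y\in V.\tag{2.2}$$
This implies $\max f(P)\ge M-2r_m$. The property is preserved when $P$ is enlarged or $m$ is decreased.

**Theorem 2.4.** *There are two deterministic procedures, using only $(V,\rho)$ and the observed values, with the following properties for every $m\ge0$.*

(a) *The points evaluated by the first form an $m$-certificate after at most $420\sum_{k=0}^m(m-k+1)v_k$ evaluations.*

(b) *The points evaluated by the second do so after at most $C_0\sum_{k=0}^mv_k\log_2(2v_k)$ evaluations, where $C_0$ is an absolute constant.*

*Proof.* (a). We work in stages $j=0,1,\dots$. It suffices to show that stage $j$ produces a $j$-certificate with at most $420(v_0+\dots+v_j)$ further evaluations.

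For $j\ge1$ let $b$ be the largest value found before stage $j$. By induction, $b\ge M-4r_j$. Put
$$t_k=b-2r_k\quad(0\le k<j),\qquad t_j=+\infty.$$
For $j=0$ only the last definition is needed. The *level* $\ell(z)$ of a point evaluated in this stage is the least $k$ with $f(z)\le t_k$. If $\ell(z)=\ell\ge1$, then
$$f(z)>t_{\ell-1}=b-4r_\ell\ge M-8r_\ell.\tag{2.3}$$

Call $y$ *settled* if $\rho(y,z)\le2r_{\ell(z)}$ for some $z$ evaluated in this stage. In that case $f(z)+\rho(y,z)$ is at most $b$ if $\ell(z)<j$, and at most $f(z)+2r_j$ if $\ell(z)=j$. So we have a $j$-certificate once all points are settled.

The stage starts with no marks and consists of passes $k=0,\dots,j$. In pass $k$ let
$$A=\{y\text{ not settled}:\rho(z,y)>r_{\ell(z)}\text{ for every marked }z\text{ with }\ell(z)>k\}.$$
While $A\ne\emptyset$, make a round on $A$ with radius $r_k$ and threshold $t_k$, and update $A$. The set $A$ only shrinks, and each evaluated point settles itself, so the pass ends. No level exceeds $j$, so after pass $j$ all points are settled.

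An evaluated point $z$ with $f(z)\le t_k$ has $r_{\ell(z)}\ge r_k$, and so it settles all $y$ with $\rho(y,z)\le2r_k$. Hence Lemma 2.3 applies to each pass. We estimate its two terms.

First, $A\subset V_k$ at the start of pass $k$. This is clear for $k=0$. If $k\ge1$, then pass $k-1$ has ended, so each unsettled $y$ has a marked $z$ with $\ell(z)\ge k$ and $\rho(z,y)\le r_{\ell(z)}$. For $y\in A$ this forces $\ell(z)=k$. By (2.3),
$$f(y)\ge f(z)-r_k\ge M-9r_k.$$

Second, at most $v_\ell$ points of level $\ell$ are marked in the whole stage. They are marked in passes $k<\ell$, and they lie in $V_\ell$ by (2.3). Two of them marked in the same round are $r_k$-separated, hence $r_\ell$-separated. If $z$ is marked in an earlier round than $y$, then $y\in A$ in the later round, which gives
$$\rho(y,z)>2r_\ell\qquad\text{and}\qquad\rho(z,y)>r_\ell.$$
So these points form an $r_\ell$-separated subset of $V_\ell$.

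No point is marked twice in a stage. The stage therefore costs at most $(28+392)(v_0+\dots+v_j)$.

(b). Call $y$ *excluded* if, for some evaluated $z$, the number $f(z)+\rho(y,z)$ does not exceed the largest value observed. We construct sets $R_k$ such that
$$\text{all points of }V\setminus R_k\text{ are excluded},\qquad w(R_k,r_k)\le56v_k.\tag{2.4}$$
Start with $R_0=V$. Given $R_k$, evaluate $f$ on an $r_k$-quasi-kernel of $R_k$. This costs at most $56v_k$ evaluations and produces a $k$-certificate. If $R_k=\emptyset$, we have an $m$-certificate for every $m$, and we stop.

Otherwise put $r=r_k$, $a=w(R_k,r)$ and $v=v_{k+1}$. The number $v$ is used only in the analysis. Let $b\ge M-2r$ be the largest value observed so far, and let $t=b-3r$. Since $7r=14r_{k+1}$,
$$f(z)>t\ \text{ and }\ \rho(z,y)\le2r\quad\Longrightarrow\quad y\in V_{k+1}.\tag{2.5}$$
We obtain $R_{k+1}$ in two steps.

*Step 1.* Put
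$$T(z)=\{y\in R_k:\rho(z,y)\le2r\},\qquad D_h=\{z\in R_k:w(T(z),r/2)>h\}.$$
For $h=1,2,4,\dots$ evaluate $f$ on an $r$-quasi-kernel of $D_h$. Stop at the first $h$ for which none of these values exceeds $t$; this includes the case $D_h=\emptyset$. By (2.5), $f\le t$ on $D_h$ whenever $h\ge v$. So we stop with $h<2v$, after at most $a\log_2(4v)$ evaluations.

All points of the final $D_h$ are now excluded. Let $R=R_k\setminus D_h$. By Lemma 2.1, $R$ is covered by at most $a$ sets $T(z')$ with $z'\in R$. Consequently
$$w(R,r/2)\le ah\le2av.\tag{2.6}$$

*Step 2.* Repeat the following while $R\ne\emptyset$. Put $\beta=w(R,r/2)$. Take the sets $J_1,\dots,J_7$ given by Theorem 2.2 for $R$ and the radius $r/2$, and let $Z$ be their union. By (2.5), at most $7v$ points of $Z$ have value above $t$.

The set $Z$ may be too large to evaluate in full. Instead, start with $A=Z$ and make rounds on $A$ with the larger radius $r$ and threshold $t$, until $A$ is empty. After each round, remove from $A$ the evaluated points, and also every $y$ with $\rho(y,z)\le2r$ for a point $z$ of that round with $f(z)\le t$. We have $w(Z,r)\le a$, and at most $7v$ marks are made. By Lemma 2.3, the cost is at most $28a+2744v$.

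Let $F$ be the set of points evaluated in these rounds with value above $t$. Every $x\in Z\setminus F$ has an evaluated $z$ with $f(z)\le t$ and $\rho(x,z)\le2r$. If $\rho(y,x)\le r$ for such an $x$, then
$$f(z)+\rho(y,z)\le t+3r=b,$$
so $y$ is excluded. Delete all these points $y$ from $R$.

If $|F\cap J_i|\ge\beta/56$ for some $i$, end Step 2. In this case (2.5) gives $w(R,r/2)\le\beta\le56v$. Otherwise Theorem 2.2 gives $w(R,r/2)<3\beta/4$, and we repeat.

By (2.6) there are at most $1+\log_{4/3}(2av)$ repetitions. The final set $R$ satisfies (2.4) for $k+1$, and we take it as $R_{k+1}$.

Since $a\le56v_k$, the passage from the $k$-certificate to the $(k+1)$-certificate costs at most an absolute constant times $u\log_2(2u)$, where $u=\max\{v_k,v_{k+1}\}$. Summing over $k<m$ and adding the cost of the first quasi-kernel proves (b). □

## 3. The sequential method

Let $(Y,d)$ be $\overline d$-precompact, and let $f$ satisfy (1.1). The existence of a net shows that $M_f$ is finite. Starting from $m_0=0$, choose recursively
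$$\eta_i=r_{m_i},\qquad\text{an }(\eta_i/q)\text{-net }N_i\text{ of }Y,\qquad m_{i+1}=m_i+|N_i|.$$

The method consists of runs $i=0,1,\dots$. Let $n_i$ be the number of evaluations made before run $i$. Put $V^{(0)}=N_0$ and
$$V^{(i)}=\{x\in N_i:U_{n_i}(x)\ge\overline M_{n_i}-\eta_i\},\qquad i\ge1.\tag{3.1}$$
For $i\ge1$, the function $U_{n_i}$ satisfies (1.1), and so
$$U_{n_i}(y)\ge\overline M_{n_i}\quad\Longrightarrow\quad q\,d(y,x)\le\eta_i\ \text{ for some }x\in V^{(i)}.\tag{3.2}$$
For $i=0$ the conclusion holds for every $y$. The implication applies in particular whenever $f(y)\ge\overline M_{n_i}$. Hence every $V^{(i)}$ is nonempty, and
$$\max f(V^{(i)})\ge M_f-\eta_i.\tag{3.3}$$

In run $i$, apply both procedures of Theorem 2.4 to $V=V^{(i)}$ with $\rho=2qd$. They take turns requesting one value each, and a value already obtained in the current run is reused. The run ends as soon as its points form an $m_i$-certificate. It thus makes at least one and at most $|N_i|$ evaluations.

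Let $y_1,y_2,\dots$ be the evaluation points of all the runs, in order. The method uses neither a target accuracy nor the numbers $w_k$.

**Theorem 3.1.** *Let $(Y,d)$ be a $\overline d$-precompact quasi-metric space, and let $f$ be semi-Lipschitz with constant $q>0$. The method above has the following properties.*

(a) *$(M_n)$ decreases to $M_f$, and $(\overline M_n)$ increases to $M_f$.*

(b) *If $Y$ is also $\overline d$-sequentially compact, then $E_f\ne\emptyset$ and $\lim_{n\to\infty}\inf\{d(y_n,y):y\in E_f\}=0$.*

(c) *There is an absolute constant $C$ such that, for every $m\ge0$ with $B_m<\infty$,*
$$M_n-\overline M_n\le2^{-m}\qquad\text{for all }n\ge CB_m.$$

*Proof.* (a). Let $m\le m_i$, and suppose that by time $n$ the points of run $i$ form an $m$-certificate. If $q\,d(y,x)\le\eta_i$ for some $x\in V^{(i)}$, then (2.2) gives
$$U_n(y)\le U_n(x)+\eta_i\le\overline M_n+3r_m.$$
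For every other $y$, (3.2) gives $U_n(y)\le U_{n_i}(y)<\overline M_{n_i}\le\overline M_n$. Therefore
$$M_n-\overline M_n\le3r_m<2^{-m}.\tag{3.4}$$
Every run ends and $m_i\to\infty$, so (a) follows.

(b). Suppose that $d(y_n,y)\to0$ along a subsequence. We shall find $z\in E_f$ with $d(y,z)=0$. Then $d(y_n,z)\to0$ along the same subsequence. This proves (b), because every subsequence of $(y_n)$ has a further subsequence of this kind.

Fix $l\ge1$. If $y_n$ is evaluated in a run $i$ with $n_i\ge l$, then by (3.1)
$$U_l(y)\ge U_l(y_n)-q\,d(y_n,y)\ge\overline M_{n_i}-\eta_i-q\,d(y_n,y).$$
Passing to the limit and using (a), we obtain
$$U_l(y)\ge M_f\qquad\text{for every }l.\tag{3.5}$$

By (3.2), each $V^{(i)}$ contains a point $x_i$ with $q\,d(y,x_i)\le\eta_i$. The final certificate of run $i$ contains a point $z_i$ with $f(z_i)+2q\,d(x_i,z_i)\le M_f+2\eta_i$. With the triangle inequality and (3.5), this gives
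$$f(z_i)+2q\,d(y,z_i)\le M_f+4\eta_i,\qquad f(z_i)+q\,d(y,z_i)\ge M_f.$$
Hence $q\,d(y,z_i)\le4\eta_i$ and $f(z_i)\ge M_f-4\eta_i$.

Choose a subsequence with $d(z_i,z)\to0$ for some $z\in Y$. Along it,
$$f(z)\ge f(z_i)-q\,d(z_i,z)\to M_f,\qquad d(y,z)\le d(y,z_i)+d(z_i,z)\to0.$$
Thus $z\in E_f$ and $d(y,z)=0$.

(c). Consider run $i$ and let $k\le m_i$. By (3.3) and $15r_k<2^{-k}$, the set $V_k$ of Section 2 is contained in $Y_k$. Moreover, $\rho(x,y)>r_k$ means $d(x,y)>2^{-k}/(32q)$. So $v_k\le w_k$. By Theorem 2.4, for each $m\le m_i$ run $i$ reaches an $m$-certificate within $C_1B_m$ evaluations, where $C_1=2\max\{420,C_0\}$.

The case $m=0$ follows from run $0$ and (3.4). For $m\ge1$ choose $i$ with $m_{i-1}<m\le m_i$. The runs before run $i-1$ cost at most
$$\sum_{l<i-1}|N_l|=m_{i-1}<m\le B_m,$$
since all $w_k\ge1$. Run $i-1$ costs at most $C_1B_{m_{i-1}}\le C_1B_m$. Run $i$ reaches an $m$-certificate within a further $C_1B_m$ evaluations. By (3.4), assertion (c) holds with $C=2C_1+1$. □

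**Corollary 3.2.** *In Theorem 3.1, suppose that $w_k\le K2^{sk}$ for all $k\ge0$, where $K\ge1$ and $s\ge0$. Then $M_n-\overline M_n\le2^{-m}$ as soon as*
$$n\ge\begin{cases}CK(1-2^{-s})^{-2}\,2^{sm},&s>0,\\[2pt] CK\log_2(2K)\,(m+1),&s=0.\end{cases}$$
*For each $s\ge0$ there is an instance of this kind on a compact metric space for which no sequential method achieves a smaller order in $m$.*

*Proof.* For the upper bounds, use the first sum in (1.3) when $s>0$ and the second when $s=0$.

The lower bounds are of a standard type (compare [1]); take $q=1$. For $s>0$ let $f=0$ on $\{0,1\}^{\mathbb N}$. For $x\ne y$ put $d(x,y)=2^{-l/s}$, where $l$ is the length of their common initial segment. Then $w_k\le2^{s(k+5)+1}$. To have $M_n\le2^{-m}$, every word of length $\lceil sm\rceil$ must begin an evaluated point. So $n\ge2^{sm}$.

For $s=0$ take $f(y)=-y/2$ on $[0,1]$ with the usual metric. Then $w_k\le64$. If $M_n-\overline M_n\le2^{-m}$, each $y\in[2^{1-m},1]$ has an evaluated $z$ with $|y-z|\le z/2+2^{-m}$. This implies $y\in[z/3,3z]$. Hence $n\ge(m-1)\log_92$. □

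**Remark 3.3.** Precompactness is necessary. For $f=0$, any method has $M_n=q\sup_y\min_{i\le n}d(y,y_i)$. If $M_n\to0$, the evaluation points therefore provide nets of all radii. Thus a sequential method with $M_n\to M_f$ for every $f$ satisfying (1.1) exists if and only if $Y$ is $\overline d$-precompact.

**Remark 3.4.** All three assertions of Theorem 3.1 can fail for the classical rule, even in a $T_1$ space. Let
$$Y=\{0\}\cup\{2^{-j}:j\ge0\},\qquad d(x,y)=\begin{cases}x-y,&x\ge y,\\ 2+x-y,&x<y.\end{cases}$$
This is a $T_1$ quasi-metric. Since $d(x,0)=x$, the space is $\overline d$-precompact and $\overline d$-sequentially compact. Take $q=1$, $f(x)=x-1$ and $y_1=1$. Then $M_f=0$, $E_f=\{1\}$ and $w_k\le6$ for all $k$.

The quantity $f(z)+d(y,z)$ equals $y-1$ for $y\ge z$ and $y+1$ for $y<z$. So the classical rule is forced to choose $y_{n+1}=2^{-n}$, and
$$M_n=1+2^{-n},\qquad d(y_{n+1},1)=1+2^{-n}.$$

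The finite subspaces $\{0\}\cup\{2^{-j}:0\le j\le L\}$ satisfy the hypotheses of [10]. On them we still have $w_k\le6$, while $M_n>1$ for $n\le L$. Even under those hypotheses, then, the classical rule admits no bound in terms of the $w_k$ alone.

**Remark 3.5.** In (c), the numbers $w_k$ cannot be replaced by the least sizes of nets of $Y_k$ of the same radii. Let $Y=\{\theta,e_1,\dots,e_L\}$, with $d(e_l,\theta)=1/32$ and all other distances between distinct points equal to $2$. Put $f_i(\theta)=0$, $f_i(e_i)=1/32$ and $f_i(e_l)=-1$ for $l\ne i$.

Each $f_i$ satisfies (1.1) with $q=1$, and each of its sets $Y_k$ has a net of the required radius with at most two points. However, for any deterministic method there is an $i$ such that, on $f_i$, the point $e_i$ is missed by the first $L-1$ evaluations. During that time $M_n-\overline M_n\ge1/32$.

**Remark 3.6.** The number $B_m$ exceeds $\sum_{k\le m}w_k$ by a factor of at most $\min\{m+1,\log_2(2\max_{k\le m}w_k)\}$. This does not affect the orders in Corollary 3.2. We do not know whether $B_m$ can always be replaced by $\sum_{k\le m}w_k$. For symmetric norms the bound of [3] has no such factor, and we claim no improvement in that case.

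**Remark 3.7.** The function $-f$ is semi-Lipschitz for $\overline d$, and $d$ and $\overline d$ have the same two-sided packing numbers. Exchanging $d$ and $\overline d$ in Theorem 3.1 therefore gives the corresponding statements for the global minimum of $f$.
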